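\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\bfX}{\mathbf X}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfQ}{\mathbf Q}
\newcommand{\bfTh}{\boldsymbol\Theta}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Stable sums without a small values condition]{Stable sums of regularly varying time series without a vanishing-small-values condition}
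\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stable sums method of Buritic\'a and Naveau fits a $1$-stable law to sums of $\alpha$-th powers of a time series with tail index $\alpha$. The limit theorem behind it assumes that small values contribute negligibly. We remove this assumption. Under anti-clustering and strong mixing, with no prescribed mixing rate, an infinite $\alpha$-th moment forces the stable limit outside a thin set of sum lengths. For Pareto-type tails this set has logarithmic density zero. The statement is optimal for every marginal law: any thin set of scales can be exceptional, and all scales can be exceptional if the $\alpha$-th moment is finite. Polynomial mixing allows us to treat the usual tails with a finite moment too, and a logarithmic moment of the number of exceedances then gives convergence along all sum lengths. The results cover vector-valued sums and the large deviation relation used for return levels.
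\end{abstract}
\maketitle

\section{Introduction}

Extremes of a heavy-tailed time series $(\bfX_t)$ tend to arrive in clusters, and most extreme value procedures must correct for this. Buritic\'a and Naveau \cite{BN} avoid the correction by working with the sums
\[
S_n(\alpha)=|\bfX_1|^\alpha+\dots+|\bfX_n|^\alpha ,
\]
where $\alpha$ is the tail index. Their main result \cite[Theorem 6.1]{BN} states that these sums have a totally skewed $1$-stable limit, and that their large deviations match those of independent data. It assumes an anti-clustering condition {\bf AC}, a mixing condition {\bf MX}, and a vanishing-small-values condition {\bf CS}.

Our goal is to determine what remains true without {\bf CS}. For strongly mixing series satisfying {\bf AC}, the answer depends on the moment $\E|\bfX_0|^\alpha$. If it is infinite, the stable limit holds for almost all sum lengths, and we characterize the sets of scales on which it can fail. If it is finite, the limit can fail along every subsequence. We also give sufficient conditions that cover finite moments, or all sum lengths, and that involve no sum of small values.

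Section~\ref{sec:idea} explains the mechanism and reviews earlier work. Section~\ref{sec:setting} fixes the assumptions, and Section~\ref{sec:models} presents two models that mark the limits of the theory. The theorems are in Section~\ref{sec:theory}, and Section~\ref{sec:concl} concludes. The proofs form the supplementary material at the end.

\subsection{Motivation}
Anti-clustering is a statement about threshold exceedances. Condition {\bf CS} is harder to interpret and to check, since it concerns a sum over all lower levels at once. For sums of $p$-th powers with $p>\alpha$, its analogue follows from Karamata's theorem. At $p=\alpha$, the value used by the method, that argument no longer works. Theorem~\ref{thm:sharp} shows that the difficulty is real: an exact Pareto margin, asymptotic independence and geometric mixing together do not guarantee a stable limit. However, the sum length is a tuning parameter of the method. It is therefore useful to know that almost every large value of it is valid.

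\section{Asymptotics of $\alpha$-power sums}\label{sec:idea}

Throughout, $(\bfX_t)_{t\in\mathbb Z}$ is a stationary regularly varying series in $(\R^d,|\cdot|)$ with index $\alpha>0$. We write
\[
Z_t=|\bfX_t|^\alpha,\qquad L(x)=x\,\P(Z_0>x),\qquad H(x)=\E[Z_0\1(Z_0\le x)] .
\]
Both $L$ and $H$ are slowly varying. Fix a positive nondecreasing sequence $(a_n)$ with $n\P(Z_0>a_n)\to1$. Let $N_n$ be the number of $t\in\{1,\dots,n\}$ with $Z_t>a_n$. We group the sum lengths into dyadic \emph{scales} $j$, and give each scale a level $x_j$ and a weight $w_j$:
\[
\Delta_j=\{n:2^{j-1}<n\le2^j\},\qquad x_j=a_{2^j},\qquad w_j=2^{-j}x_j .
\]
Regular variation gives
\begin{equation}\label{eq:w}
w_j\sim L(x_j),\qquad w_{j+1}\sim w_j,\qquad H(x_{j+1})-H(x_j)\sim w_j\log2 .
\end{equation}
In particular, $\sum_jw_j=\infty$ if and only if $\E|\bfX_0|^\alpha=\infty$.

Informally, the argument runs as follows. Consider the average of the small values over $2^j$ time steps, and measure its dispersion with a convex function of linear growth. Doubling the sum length has two effects. Two nearly independent copies are averaged, which lowers the dispersion by an amount of order $w_j$ whenever the small values are not negligible. A new band of values also becomes small, and by anti-clustering this adds only a small multiple of $w_j$. Dispersion is nonnegative. Hence, if $\sum_j w_j=\infty$, the scales at which the small values matter carry a vanishing share of the total weight.

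The closest earlier results are \cite[Theorem 6.1]{BN}, the large deviation theorem of \cite{BMW} on which it builds, and the stable limit theorem of Davis and Hsing \cite{DH} with its functional versions \cite{BKS,BPS}. For summands of index one, each assumes a small values condition. Tyran-Kami\'nska \cite{TK} verifies such a condition under the stronger hypothesis of $\rho$-mixing with a rate. The necessary and sufficient conditions of \cite{DJ,J} are expressed through the distributions of the sums themselves. Bartkiewicz et al.\ \cite{BJMW} move the control of small values into a stronger anti-clustering condition, and at index one they add a centering condition suited to symmetric summands. Recent work in that direction \cite{MMW,FMP} excludes index one. We know of no earlier stable limit at index one that uses only strong mixing and anti-clustering of exceedances.

Several of our tools are borrowed. Limit theorems in logarithmic density go back to the study of independent summands in \cite{BD}. The near independence of adjacent sums is a basic condition in \cite{J}. Telescoping a nonnegative quantity to find good scales is the principle of Tao's entropy decrement argument \cite{Tao}. Regenerative sequences are a classical source of counterexamples for extremes \cite{Smith}, and long stretches of moderate values are known to be able to create large jumps in a sum \cite{Gou}.

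\section{Setting}\label{sec:setting}

\subsection{Model assumptions}
Regular variation has its usual meaning \cite{BS}. Given $|\bfX_0|>x$, the finite-dimensional laws of $(\bfX_t/x)$ converge, as $x\to\infty$, to those of a spectral tail process $(\bfTh_t)$ multiplied by an independent Pareto$(\alpha)$ variable. Let $\alpha_h$, $h\ge1$, be the strong mixing coefficients of $(\bfX_t)$, and set $\alpha_0=1$. Our standing assumptions refer to one integer sequence $k_n=o(n)$.

\medskip\noindent
{\bf AC}: for all $\epsilon>0$, \ $\lim_{l\to\infty}\limsup_{n\to\infty}\P(\max_{l\le t\le k_n}Z_t>\epsilon a_n\mid Z_0>\epsilon a_n)=0$.

\smallskip\noindent
{\bf SM}: there are positive integers $\ell_n=o(k_n)$ with $(n/k_n)\,\alpha_{\ell_n}\to0$.

\medskip\noindent
Every strongly mixing series satisfies {\bf SM} if $n/k_n$ grows slowly enough. So {\bf SM} imposes no rate, and only fixes the range over which {\bf AC} must be checked. The other two conditions of \cite{BN}, which we assume only where stated, are the following.

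\medskip\noindent
{\bf CS}: for all $\delta>0$, \ $\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac n{k_n}\P\big(\sum_{t=1}^{k_n}Z_t\1(Z_t\le\epsilon a_n)>\delta a_n\big)=0$.

\smallskip\noindent
{\bf MX}: for all $u\in\R$, \ $\E e^{\ii uS_n(\alpha)/a_n}-(\E e^{\ii uS_{k_n}(\alpha)/a_n})^{\lfloor n/k_n\rfloor}\to0$.

\subsection{Preliminaries}\label{sec:prelim}
We use the following form of the point process theorem of \cite{DH,BS}. See \cite[Theorem 4.1]{MW} for vector-valued series, and \cite[Lemma 3.6, Remark 3.7, Theorem 3.8]{BMMW} for this representation. Under {\bf AC} and {\bf SM}, the sum $\sum_t|\bfTh_t|^\alpha$ is a.s.\ finite. With $\bfQ_t=\bfTh_t/(\sum_s|\bfTh_s|^\alpha)^{1/\alpha}$,
\begin{equation}\label{eq:PP}
\sum_{t=1}^n\delta_{a_n^{-1/\alpha}\bfX_t}\xrightarrow{d}\sum_{i\ge1}\sum_{t\in\mathbb Z}\delta_{\Gamma_i^{-1/\alpha}\bfQ_{i,t}}\qquad\text{on }\overline{\R}{}^d\setminus\{0\}.
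\end{equation}
Here $(\Gamma_i)$ is a unit rate Poisson process, and the $\bfQ_i$ are i.i.d.\ copies of $\bfQ$, independent of it. The superposition of $\lfloor n/k_n\rfloor$ independent copies of $\sum_{t=1}^{k_n}\delta_{a_n^{-1/\alpha}\bfX_t}$ has the same limit.

Let $g:\R^d\to\R^q$ be continuous, with $g(y\bfx)=y^\alpha g(\bfx)$ for $y>0$. Put $S_n(g)=\sum_{t=1}^ng(\bfX_t)$. The vector $W=\sum_tg(\bfQ_t)$ is bounded because $\sum_t|\bfQ_t|^\alpha=1$. Define a $1$-stable, possibly degenerate, vector $\xi_g$ by
\begin{equation}\label{eq:xi}
\log\E e^{\ii\langle u,\xi_g\rangle}=\int_0^\infty\E\big[e^{\ii y\langle u,W\rangle}-1-\ii y\langle u,W\rangle\1(y\le1)\big]\frac{dy}{y^2}.
\end{equation}
The case of \cite{BN} is $g=|\cdot|^\alpha$. Then $W=1$ whatever the clusters are, and we denote the limit by $\xi_1$. It has stable parameter $1$, skewness $1$ and scale $\pi/2$. Taking $\alpha=1$ and $g(\bfx)=\bfx$ gives ordinary partial sums.

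\begin{definition}
An infinite set $G$ of scales is \emph{good} for $g$ if there are constants $d_n$ such that
\[
(S_n(g)-d_n)/a_n\xrightarrow{d}\xi_g\qquad\text{as }n\to\infty\text{ through }\textstyle\bigcup_{j\in G}\Delta_j .
\]
A set $A$ of scales is \emph{thin} if $\sum_{j\in A,\,j\le J}w_j=o\big(\sum_{j\le J}w_j\big)$ as $J\to\infty$.
\end{definition}

If $\P(|\bfX_0|>x)\sim cx^{-\alpha}$, then $w_j\to c$. In that case $A$ is thin exactly when $\bigcup_{j\in A}\Delta_j$ has logarithmic density zero.

\section{Models}\label{sec:models}

In both models $d=1$ and $\bfX_t=Z_t^{1/\alpha}$.

\medskip\noindent
{\bf Scale mixture model.} This example explains why we use {\bf SM} in place of {\bf MX}. Let $Z_t=VP_t$, where the $P_t$ are i.i.d.\ with $\P(P_t>x)=1/x$ for $x\ge1$, and $V$ is an independent uniform variable on $[1,2]$. Take $a_n=3n/2$ and $k_n=\lfloor n(\log n)^{-3/2}\rfloor$.

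Conditioning on $V$ gives regular variation and {\bf AC}. Given $V$, the sum in {\bf CS} has mean $O(k_n\log n)=o(n)$ and variance at most $2\epsilon k_na_n$. So {\bf CS} follows from Chebyshev's inequality. Next, if $\phi$ is the characteristic function of $V$, then
\[
|\E e^{\ii uS_k(\alpha)/a_n}|\le\E\big|\phi\big(u(P_1+\dots+P_k)/a_n\big)\big| .
\]
Recall that $(P_1+\dots+P_k)/(k\log k)\to1$ in probability. For $u\ne0$, the bound therefore tends to zero when $k=n$, and is at most $1-c_u/\log n$, with $c_u>0$, when $k=k_n$. Both terms in {\bf MX} tend to zero, so {\bf MX} holds.

Yet $S_n(\alpha)/(n\log n)\to V$ in probability, so no centering makes $S_n(\alpha)/a_n$ tight. Thus {\bf MX} can hold vacuously, and \cite[Theorem 6.1]{BN}, as stated in the arXiv version, needs an additional hypothesis.

\medskip\noindent
{\bf Burst model.} Let $F$ be a law on $[0,\infty)$ whose tail is regularly varying with index $-1$, and let $A\subset\{1,2,\dots\}$. For $j\in A$ choose $\lambda_j>0$ and $y_j\le x_j$, with $F[y_j,x_j]>0$, such that
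\[
\lambda(x):=\sum_{j\in A}\lambda_j\1(y_j\le x\le x_j)\le\tfrac12 .
\]
Define
\[
\mu_j(dx)=\lambda_j\1(y_j\le x\le x_j)F(dx),\quad j\in A,\qquad \mu_0(dx)=(1-\lambda(x))F(dx).
\]
Let $p_j$ be the total mass of $\mu_j$, and put $l_0=1$ and $l_j=\lceil2^jp_j\rceil$. A \emph{cycle of type $j$} consists of $l_j$ independent values with law $\mu_j/p_j$. Cycles are i.i.d., and have type $j\in A\cup\{0\}$ with probability $\pi_j=\bar l\,p_j/l_j$. Here $\bar l=(\sum_jp_j/l_j)^{-1}\le2$ is the mean cycle length.

Let $(Z_t)$ be the stationary version of the concatenated cycles. Time $0$ falls in a cycle of type $j$ with probability $p_j$, so $Z_0$ has law exactly $F$.

\section{Asymptotic theory}\label{sec:theory}

\begin{theorem}\label{thm:main}
Let $(\bfX_t)$ be stationary and regularly varying with index $\alpha>0$, and assume {\bf AC} and {\bf SM}. Let $g$ be as in Section~\ref{sec:prelim}.
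\begin{enumerate}[\rm(i)]
\item If $\E|\bfX_0|^\alpha=\infty$, there is a good set of scales whose complement is thin.
\end{enumerate}
For the remaining parts, make no assumption on $\E|\bfX_0|^\alpha$, but suppose that for some $\theta,C>0$,
\begin{equation}\label{eq:poly}
\alpha_h=O(h^{-\theta}),\qquad C^{-1}\le L(y)/L(x)\le C\quad\text{for }x\le y\le x^2\text{ and large }x .
\end{equation}
\begin{enumerate}[\rm(i)]\setcounter{enumi}{1}
\item There is a good set of natural density one.
\item If $\sup_n\E[N_n\log^\kappa(e+N_n)]<\infty$ for some $\kappa>1$, the set of all scales is good.
\item If $\alpha_h$ decays geometrically, then for each $\delta>0$ there is a good set that contains a proportion $1-o(1)$ of the scales in $[J,J+\delta\log J]$, as $J\to\infty$.
\end{enumerate}
\end{theorem}

The next result gives the large deviation relation. It also shows that adding {\bf CS} back restores convergence along all sum lengths.

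\begin{theorem}\label{thm:LD}
Assume {\bf AC}, {\bf SM} and {\bf MX}, and let $G$ be a good set for $g=|\cdot|^\alpha$.
\begin{enumerate}[\rm(i)]
\item If $S_{k_n}(\alpha)/a_n\to0$ in probability, then for all $y>0$, as $n\to\infty$ through $\bigcup_{j\in G}\Delta_j$,
\begin{equation}\label{eq:LD}
\P(S_{k_n}(\alpha)>ya_n)\sim k_n\,\P(|\bfX_0|^\alpha>ya_n).
\end{equation}
\item If {\bf CS} holds, the set of all scales is good and \eqref{eq:LD} holds along all $n$.
\end{enumerate}
\end{theorem}

The last result shows that the exceptional sets cannot be reduced.

\begin{theorem}\label{thm:sharp}
Let $F$ be a law on $[0,\infty)$ whose tail is regularly varying with index $-1$. Let $A$ be an infinite set of scales, assumed thin if $F$ has infinite mean.
\begin{enumerate}[\rm(i)]
\item There is a stationary regularly varying series with $Z_0\sim F$ and $\bfTh_t=0$ for $t\ne0$, which satisfies {\bf AC}, {\bf SM} and {\bf MX} and has the following property. Whatever the constants $d_n$, the variables $(S_n(\alpha)-d_n)/a_n$ are not tight along any infinite subset of $\bigcup_{j\in A}\Delta_j$.
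\item Let $F(x,\infty)=1/x$ for $x\ge1$, and let $A=\bigcup_m\{2^m,\dots,2^m+s_m\}$ with $0\le s_m=o(m)$. Then the series can be chosen geometrically strongly mixing. If $s_m=0$ for all $m$, it also satisfies $\sup_n\E[N_n\log^\kappa(e+N_n)]<\infty$ for every $\kappa\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Fix a marginal law with infinite $\alpha$-th moment. By the first parts of Theorems~\ref{thm:main} and~\ref{thm:sharp}, an infinite set of scales contains a good set for every series satisfying {\bf AC} and {\bf SM} if and only if it is not thin. With a finite moment, no set of scales has this property. Theorem~\ref{thm:sharp}(ii) shows that the exponent in Theorem~\ref{thm:main}(iii) cannot be taken below $1$. It also shows that the windows in Theorem~\ref{thm:main}(iv) cannot be shortened to $o(\log J)$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses {\bf AC} and {\bf SM} only through \eqref{eq:PP} and $\alpha_h\to0$. Parts (i), (ii) and (iv) need no logarithmic moment of the clusters, unlike the index one case of \cite{DH,BPS}. The condition on $L$ in \eqref{eq:poly} holds for all tails $\P(|\bfX_0|>x)\sim cx^{-\alpha}(\log x)^b$ with $b\in\R$. In every case of the theorem, if $S_n(g)/a_n$ has a limit along all $n$ after some centering, that limit is a translate of $\xi_g$.
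\end{remark}

\begin{remark}\label{rem:center}
For $g=|\cdot|^\alpha$ one may take $d_n=\operatorname{med}S_n(\alpha)-a_n\operatorname{med}\xi_1$, since $\xi_1$ has a unique median. Under Theorem~\ref{thm:main}(i) we also have $d_n\sim nH(a_n)$; see the end of Appendix~\ref{app:main}. By Lemma~\ref{lem:adj}, along a good set any fixed number of consecutive sums of length $n$ converge jointly to independent copies of $\xi_1$. This is the model fitted in \cite{BN}.
\end{remark}

\begin{remark}
Let $m(i)=\E[(\Theta_0(i))_+^\alpha]>0$. At the levels $x=(ya_n)^{1/\alpha}$, relation \eqref{eq:LD} yields the return level formula of \cite{BN},
\[
\P(X_0(i)>x)\sim m(i)\,k_n^{-1}\,\P(S_{k_n}(\alpha)>x^\alpha).
\]
The hypotheses of Theorem~\ref{thm:LD}(i) are easy to meet. Suppose $\alpha_h=O(h^{-\theta})$ and $k_n=\lfloor n^b\rfloor$ with $1/(1+\theta)<b<1$. Since $\E[1\wedge (Z_0/a_n)]=n^{-1+o(1)}$, we have $S_{k_n}(\alpha)/a_n\to0$ in probability. The choice $\ell_n=\lceil n^{1/(1+\theta)}\rceil$ gives {\bf SM}, and repeated use of Lemma~\ref{lem:adj} with $h=\ell_n$ gives {\bf MX}.
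\end{remark}

\section{Conclusions}\label{sec:concl}

For strongly mixing series with an infinite $\alpha$-th moment, anti-clustering alone justifies the stable model for almost all sum lengths. The role of {\bf CS} is only to exclude a thin set of scales, and such sets do occur. This supports the practice in \cite{BN} of trying several sum lengths and discarding those with a poor stable fit.

We have not settled the borderline exponent $\kappa=1$ in Theorem~\ref{thm:main}(iii). Our results also treat $\alpha$ as known, so the effect of estimating it remains to be studied.

\appendix
\section*{Supplementary material}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\|\cdot\|$ be the Euclidean norm. After multiplying $g$ by a constant, we may assume $\|g(\bfx)\|\le|\bfx|^\alpha$. The letter $C$ denotes constants that depend only on the series, on $(a_n)$, on $q$, and on the exponents in the hypotheses. We use the standard inequality $|\E UV-\E U\,\E V|\le16\alpha_h$ for complex variables bounded by $1$ that depend on a past and a future separated by $h$ steps.

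Let $\dist(U,V)$ be the supremum of $|\E f(U)-\E f(V)|$ over $1$-Lipschitz functions $f:\R^q\to[0,1]$. It metrizes weak convergence, is invariant under common translations, and is at most $\E[1\wedge\|U-V\|]$. Put
\[
\rho_j=\max_{n\in\Delta_j}\ \inf_{c\in\R^q}\dist\big(S_n(g)/a_n-c,\ \xi_g\big).
\]
An infinite set $G$ is good if and only if $\rho_j\to0$ along $G$.

Let $I(J)$ be the largest $I\in\{0,\dots,J\}$ such that
\begin{equation}\label{eq:I}
\sum_{h=0}^{2^J-1}(2^{-I}\wedge\alpha_h)\le2^{J-2I}.
\end{equation}
The value $I=0$ always qualifies, and $I(J)\to\infty$ because $\alpha_h\to0$. The main estimate needs neither a moment condition nor a mixing rate.

\begin{proposition}\label{prop:master}
Under {\bf AC} and {\bf SM},
\[
\lim_{J\to\infty}\ \sup_{K\ge J}\ \frac{\sum_{j=J}^Kw_j\rho_j}{\sum_{j=I(J)}^Kw_j}=0 .
\]
\end{proposition}

\subsection{Two consequences of mixing}
Set $\omega(x)=\inf_{h\ge1}\{\alpha_h+h\,\E[1\wedge (Z_0/x)]\}$. Then $\omega(x)\to0$ as $x\to\infty$.

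\begin{lemma}\label{lem:adj}
Let $f$ be measurable with $\|f(\bfx)\|\le|\bfx|^\alpha$. Let $U$ and $V$ be the sums of $f(\bfX_t)/x$ over two disjoint time intervals. If $\phi_1,\phi_2$ are complex $\Lambda$-Lipschitz functions bounded by $1$, then
\[
|\E\phi_1(U)\phi_2(V)-\E\phi_1(U)\,\E\phi_2(V)|\le16(1+\Lambda)\,\omega(x).
\]
\end{lemma}

\begin{proof}
Say $U$ is the earlier sum. Delete its last $h$ terms, or all of them if there are fewer. This changes $\phi_1(U)$ by at most $(2+\Lambda)h\,\E[1\wedge (Z_0/x)]$ in $L^1$, and changes the covariance by at most twice that amount. The remaining covariance is at most $16\alpha_h$.
\end{proof}

For $i,s\ge0$, define the $i$-th band of values and its mean deviation by
\[
B_{i,t}=g(\bfX_t)\1(x_i<Z_t\le x_{i+1}),\qquad
e(i,s)=\frac1{w_i}\,\E\Big\|2^{-i-s}\sum_{t=1}^{2^{i+s}}(B_{i,t}-\E B_{i,t})\Big\| .
\]

\begin{lemma}\label{lem:band}
The quantity $e(i,s)$ is nonincreasing in $s$, and for all $M>0$,
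\begin{equation}\label{eq:band}
e(i,s)\le C\,\E[N_{2^i}\1(N_{2^i}>M)]+CM(2^{-s}+\alpha_{2^i})^{1/2}.
\end{equation}
Moreover, $\eta_s:=\limsup_{i\to\infty}e(i,s)$ tends to $0$ as $s\to\infty$.
\end{lemma}

\begin{proof}
Monotonicity follows from stationarity and the triangle inequality.

Cut the time interval into $2^s$ blocks of length $2^i$. Let $V_l$ be the sum of $B_{i,t}/x_i$ over block $l$, and let $N^{(l)}$ count the exceedances of $x_i$ in that block. Then $\|V_l\|\le CN^{(l)}$ and $e(i,s)=\E\|2^{-s}\sum_l(V_l-\E V_l)\|$. The parts $V_l\1(N^{(l)}>M)$ contribute at most the first term of \eqref{eq:band}. The parts $V_l\1(N^{(l)}\le M)$ are bounded by $CM$, and their covariances are at most $CM^2\alpha_{2^i}$ for distinct non-adjacent blocks. A variance bound gives the second term.

By \eqref{eq:PP}, $N_n$ converges in law to $\sum_{i,t}\1(|\bfQ_{i,t}|^\alpha>\Gamma_i)$, which has mean $\E\sum_t|\bfQ_t|^\alpha=1$. Since also $\E N_n\to1$, the family $(N_n)$ is uniformly integrable. In \eqref{eq:band}, let $i\to\infty$, then $s\to\infty$, then $M\to\infty$.
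\end{proof}

\subsection{Dispersion of the small values}
Fix an integer $r\ge1$. Terms $o(1)$ below may depend on $r$, but constants $C$ do not. For $j\ge r$, put
\[
T_n(x)=\sum_{t=1}^ng(\bfX_t)\1(Z_t\le x),\qquad R_j=2^{-j}T_{2^j}(x_{j-r}).
\]
Let $\psi(u)=\sqrt{1+\|u\|^2}-1$ and define
\[
D_j=\min_{c\in\R^q}\ w_j\,\E\psi\big((R_j-c)/w_j\big)\ \ge0 .
\]
Since $R_j$ is bounded, the minimum is attained at some $c_j$. The vector $U_j=(R_j-c_j)/w_j$ is a translate of $T_{2^j}(x_{j-r})/x_j$, and minimality gives $\E\nabla\psi(U_j)=0$. Set
\[
v_j=\E\|\nabla\psi(U_j)\|^2=\E\frac{\|U_j\|^2}{1+\|U_j\|^2}.
\]

\begin{lemma}\label{lem:dec}
As $j\to\infty$, \ $\tfrac14w_jv_j\le D_j-D_{j+1}+(\eta_{r+1}+o(1))\,w_j$.
\end{lemma}

\begin{proof}
The function $\psi$ is convex and has a $1$-Lipschitz gradient. By \cite[Theorem 2.1.5]{Nes}, any such function satisfies
\[
\psi(u)\ge\psi(z)+\langle\nabla\psi(z),u-z\rangle+\tfrac12\|\nabla\psi(u)-\nabla\psi(z)\|^2 .
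\]
Apply this to $u$ and to $u'$ with $z=(u+u')/2$, and add. Using $\|a\|^2+\|b\|^2\ge\frac12\|a-b\|^2$, we get
\begin{equation}\label{eq:gap}
\psi\Big(\frac{u+u'}2\Big)\le\frac{\psi(u)+\psi(u')}2-\frac18\|\nabla\psi(u)-\nabla\psi(u')\|^2 .
\end{equation}
Let $R_j'$ and $U_j'$ be $R_j$ and $U_j$ shifted by $2^j$ time steps. The coordinates of $\nabla\psi$ are $1$-Lipschitz and bounded by $1$, and $\E\nabla\psi(U_j)=0$. So Lemma~\ref{lem:adj} gives $|\E\langle\nabla\psi(U_j),\nabla\psi(U_j')\rangle|\le C\omega(x_j)$. Taking expectations in \eqref{eq:gap},
\begin{equation}\label{eq:gain}
w_j\,\E\psi\Big(\frac{U_j+U_j'}2\Big)\le D_j-\tfrac14w_jv_j+o(w_j).
\end{equation}
On the other hand,
\[
R_{j+1}=\frac{R_j+R_j'}2+2^{-j-1}\sum_{t=1}^{2^{j+1}}B_{j-r,t}.
\]
The function $w\psi(u/w)=\sqrt{w^2+\|u\|^2}-w$ is $1$-Lipschitz in $u$ and in $w$. Choosing $c=c_j+\E B_{j-r,0}$ in the definition of $D_{j+1}$ therefore gives
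\[
D_{j+1}\le w_j\,\E\psi\Big(\frac{U_j+U_j'}2\Big)+w_{j-r}\,e(j-r,r+1)+|w_{j+1}-w_j| .
\]
Combine this with \eqref{eq:gain} and \eqref{eq:w}.
\end{proof}

\begin{lemma}\label{lem:start}
If $I=I(J)\ge r$, then
\[
D_J\le\E\|R_J-\E R_J\|\le C2^{-r/2}w_{I-r}+\sum_{i=I-r}^{J-r-1}w_i\,e(i,J-i).
\]
\end{lemma}

\begin{proof}
The first inequality holds because $\psi(u)\le\|u\|$. For the second, write $R_J$ as $2^{-J}T_{2^J}(x_{I-r})$ plus the averages of the bands $i=I-r,\dots,J-r-1$. The bands give the displayed sum.

By Karamata's theorem, $\E[Z_0^2\1(Z_0\le x_i)]\le Cx_i^22^{-i}$. The Cauchy--Schwarz and mixing inequalities then bound the lag $h$ covariances of the summands of $T_{2^J}(x_{I-r})$ by
\[
Cx_{I-r}^2(2^{r-I}\wedge\alpha_h)\le C2^rx_{I-r}^2(2^{-I}\wedge\alpha_h).
\]
By \eqref{eq:I}, each coordinate of $2^{-J}T_{2^J}(x_{I-r})$ has variance at most $C2^{r-2I}x_{I-r}^2=C2^{-r}w_{I-r}^2$.
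\end{proof}

\subsection{Adding the large values}

\begin{lemma}\label{lem:rho}
There are numbers $\tau_r\to0$ such that, for each $r$, \ $\rho_j\le11\sqrt{v_j}+\tau_r+o(1)$ as $j\to\infty$.
\end{lemma}

\begin{proof}
Let $n\in\Delta_j$ and abbreviate $T_k=T_k(x_{j-r})$. We first treat $T_n$. For a random vector $V$ with an independent copy $V^*$, put
\[
\mathsf s(V)=\E\big[1-e^{-\|V-V^*\|^2/2}\big]=\int\big(1-|\E e^{\ii\langle u,V\rangle}|^2\big)\,\gamma(du),
\]
where $\gamma$ is the standard Gaussian law on $\R^q$. This quantity is translation invariant, and $\mathsf s(U_j)\le2\E[1\wedge\|U_j\|^2]\le4v_j$. Lemma~\ref{lem:adj}, applied to $T_n$ and $T_{2^j}-T_n$, gives
\[
|\E e^{\ii\langle u,T_{2^j}\rangle/x_j}|\le|\E e^{\ii\langle u,T_n\rangle/x_j}|+16(1+\|u\|)\,\omega(x_j).
\]
Hence $\mathsf s(T_n/x_j)\le4v_j+C\omega(x_j)$. By Fubini's theorem, some $c\in\R^q$ satisfies $\E[1-e^{-\|T_n/x_j-c\|^2/2}]\le\mathsf s(T_n/x_j)$. Now $1\wedge y\le3(1-e^{-y/2})$ for $y\ge0$, and $x_j\le3a_n$ for large $j$. The Cauchy--Schwarz inequality gives, uniformly in $n\in\Delta_j$,
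\begin{equation}\label{eq:small}
\E\big[1\wedge(\|T_n-cx_j\|/a_n)\big]\le3\sqrt{12v_j}+o(1)\le11\sqrt{v_j}+o(1).
\end{equation}

We turn to $S_n(g)-T_n$. Let $W(s)=\sum_tg(\bfQ_t)\1(|\bfQ_t|^\alpha>s)$, and define $W_i(s)$ likewise from $\bfQ_i$. Then $\|W(s)\|\le1$, $W(s)=0$ for $s\ge1$, and $W(s)\to W$ as $s\downarrow0$. Put
\[
\zeta_\epsilon=\sum_{i\ge1}\Gamma_i^{-1}W_i(\epsilon\Gamma_i),\qquad b_\epsilon=\int_0^1\E W(\epsilon/y)\,\frac{dy}y .
\]
The log-characteristic function of $\zeta_\epsilon-b_\epsilon$ is \eqref{eq:xi} with $W(\epsilon/y)$ in place of $W$. For fixed $u$, the expectation there is $O(1\wedge y^2)$, uniformly in $\epsilon$. By dominated convergence, $\zeta_\epsilon-b_\epsilon\to\xi_g$ in law as $\epsilon\downarrow0$. So
\[
\tau_r:=\sup_{0<\epsilon\le2^{1-r}}\dist(\zeta_\epsilon-b_\epsilon,\xi_g)\to0 .
\]
Any sequence of lengths $n\in\Delta_j$ with $j\to\infty$ has a subsequence along which $x_{j-r}/a_n\to\epsilon\in[2^{-r},2^{1-r}]$. The limit in \eqref{eq:PP} a.s.\ has no point with $|\bfx|^\alpha=\epsilon$, and finitely many with $|\bfx|^\alpha>\epsilon$. By continuous mapping, $(S_n(g)-T_n)/a_n\to\zeta_\epsilon$ in law along the subsequence. Therefore
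\[
\limsup_{j\to\infty}\ \max_{n\in\Delta_j}\ \inf_b\dist\big((S_n(g)-T_n)/a_n-b,\ \xi_g\big)\le\tau_r .
\]
Together with \eqref{eq:small}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
In Lemma~\ref{lem:start} we have $e(i,J-i)\le e(i,r+1)$ and $w_i\sim w_{i+r}$. Since $I=I(J)\to\infty$, it follows that
\begin{equation}\label{eq:DJ}
D_J\le\E\|R_J-\E R_J\|\le C2^{-r/2}w_I+(\eta_{r+1}+o(1))\sum_{j=I}^{J-1}w_j
\end{equation}
for large $J$. Sum Lemma~\ref{lem:dec} over $j=J,\dots,K$ and use $D_{K+1}\ge0$. As $J\to\infty$, uniformly in $K\ge J$,
\[
\sum_{j=J}^Kw_jv_j\le\big(C2^{-r/2}+4\eta_{r+1}+o(1)\big)\sum_{j=I}^Kw_j .
\]
By Lemma~\ref{lem:rho} and the Cauchy--Schwarz inequality, the upper limit in the proposition is at most $11(C2^{-r/2}+4\eta_{r+1})^{1/2}+\tau_r$. The numbers $\rho_j$ do not depend on $r$, so we may let $r\to\infty$.
\end{proof}

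\subsection{Proof of the four statements}
Averages of $\rho_j$ produce good sets as follows. Suppose we have windows of scales indexed by $J$, with right endpoints $K_J\to\infty$. Suppose that a weighted mean $\bar\rho_J$ of $\rho_j$ over window $J$ tends to zero. Put $\epsilon_j=\sup\{\bar\rho_J^{1/2}:K_J\ge j\}$, so that $\epsilon_j\to0$, and let $G=\{j:\rho_j\le\epsilon_j\}$. By Markov's inequality, the complement of $G$ has relative weight at most $\bar\rho_J^{1/2}$ in window $J$. In each use below $G$ is thus infinite, and hence good.

(i) Here $\sum_jw_j=\infty$. In Proposition~\ref{prop:master}, let $K\to\infty$ and then $J\to\infty$. This gives $\sum_{j\le K}w_j\rho_j=o(\sum_{j\le K}w_j)$, as required.

For the other parts we may assume $\theta<1$. Then $\sum_{h<2^J}\alpha_h\le C2^{(1-\theta)J}$, so $I(J)\ge\theta J/3$ for large $J$. Since $\log x_j\sim j\log2$, relations \eqref{eq:w} and \eqref{eq:poly} give
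\begin{equation}\label{eq:comp}
C^{-1}\le w_i/w_J\le C\qquad\text{for }\theta J/4\le i\le2J .
\end{equation}

(ii) Take $K=2J$ in Proposition~\ref{prop:master}. By \eqref{eq:comp}, $\sum_{j=J}^{2J}\rho_j=o(J)$. Hence $\sum_{j\le J}\rho_j=o(J)$.

(iii) Fix $r$ and let $J$ be large. Every index $i$ in Lemma~\ref{lem:start} satisfies $i\ge\theta J/4$. With $s=J-i$, this gives $\alpha_{2^i}\le C2^{-\theta^2s/4}$. Taking $M=2^{\theta^2s/16}$ in \eqref{eq:band}, we obtain $e(i,s)\le Cs^{-\kappa}$. Since $\|\nabla\psi\|^2\le2\psi$, Lemma~\ref{lem:start} and \eqref{eq:comp} yield
\[
v_J\le2D_J/w_J\le C(2^{-r/2}+r^{1-\kappa}).
\]
Apply Lemma~\ref{lem:rho}, and let $J\to\infty$ and then $r\to\infty$. This gives $\rho_J\to0$.

(iv) The left side of \eqref{eq:I} is now at most $C(I+1)2^{-I}$, so $J-I(J)\le\log_2J+C$. Take $K=J+\lfloor\delta\log J\rfloor$ in Proposition~\ref{prop:master}. By \eqref{eq:comp}, $\sum_{j=J}^K\rho_j=o(\log J)$. \qed

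\medskip
It remains to prove the claim $d_n\sim nH(a_n)$ in Remark~\ref{rem:center}. There $H(x_J)\sim\log2\sum_{j\le J}w_j$, $w_J=o(H(x_J))$ and $\E R_J=H(x_{J-r})\sim H(x_J)$. Also $S_{2^J}(\alpha)=2^JR_J+O_\P(x_J)$, by \eqref{eq:PP}. Since $r$ is arbitrary, \eqref{eq:DJ} shows that $S_n(\alpha)/(nH(a_n))\to1$ in probability along $n=2^J$. For $n\in\Delta_J$, bound $S_n(\alpha)$ by its values at the two nearest multiples of $2^{J-m}$, and let $J\to\infty$ and then $m\to\infty$. The same limit follows along all $n$. As $a_n=o(nH(a_n))$, the claim follows.

\section{Proof of Theorem~\ref{thm:LD}}

We use the classical criterion for triangular arrays \cite[\S25]{GK}. Let $V_n\ge0$ tend to $0$ in probability, and let $m_n\to\infty$. Consider an infinitely divisible law with L\'evy measure $\nu$ on $(0,\infty)$ and Gaussian variance $\sigma^2$. The sum of $m_n$ independent copies of $V_n$ converges to this law, after some shift, if and only if
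\[
m_n\P(V_n>y)\to\nu(y,\infty)\qquad\text{and}\qquad m_n\Var(V_n\1(V_n\le y))\to\sigma^2+\int_0^yz^2\,\nu(dz),
\]
the first for all continuity points $y>0$ of $\nu$ and the second for one of them. We take $m_n=\lfloor n/k_n\rfloor$ and $V_n=S_{k_n}(\alpha)/a_n$.

(i) A shift multiplies both terms in {\bf MX} by the same factor of modulus one. So along the good set, the sum of $m_n$ independent copies of $V_n$ converges to $\xi_1$ after a shift. The criterion gives $m_n\P(V_n>y)\to1/y$, which is \eqref{eq:LD}.

(ii) Let $V_n^\epsilon=a_n^{-1}\sum_{t=1}^{k_n}Z_t\1(Z_t>\epsilon a_n)$. By the statement following \eqref{eq:PP}, the sum of $m_n$ independent copies of $V_n^\epsilon$ converges to $\zeta_\epsilon$. Hence $m_n\P(V_n^\epsilon>y)$ converges, at continuity points, to
\[
\int_0^\infty\P(zW(\epsilon/z)>y)\,z^{-2}\,dz .
\]
This integral increases to $1/y$ as $\epsilon\downarrow0$. Moreover,
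\[
\P(V_n^\epsilon>y)\le\P(V_n>y)\le\P(V_n^\epsilon>y-\delta)+\P(V_n-V_n^\epsilon>\delta).
\]
So {\bf CS} gives $m_n\P(V_n>y)\to1/y$ along all $n$. This proves \eqref{eq:LD}, and shows that $V_n\to0$ in probability.

We must still exclude a Gaussian component. Consider a subsequence along which $m_n\Var(V_n\1(V_n\le1))$ has a limit. By the tail convergence, this limit is at least $1$. Write it as $1+\sigma^2$ with $\sigma\in[0,\infty]$.

If $\sigma<\infty$, the criterion and {\bf MX} show that $S_n(\alpha)/a_n$ converges, after a shift, to $\xi_1$ plus an independent $N(0,\sigma^2)$ variable. If $\sigma=\infty$, let $V_n^*$ be an independent copy of $V_n$. Since $1-\cos z\ge z^2/4$ for $|z|\le1$,
\[
1-|\E e^{\ii V_n}|^2=\E[1-\cos(V_n-V_n^*)]\ge\tfrac12\big(\Var(V_n\1(V_n\le1))-\P(V_n>1)\big).
\]
Hence $|\E e^{\ii V_n}|^{m_n}\to0$. In both cases, along the subsequence,
\[
\chi_n:=e^{\pi/2}\,|\E e^{\ii S_n(\alpha)/a_n}|\to e^{-\sigma^2/2}.
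\]
It therefore suffices to prove that $\liminf\chi_n\ge1$.

Suppose that $\chi_{\lceil n/2\rceil}\to\chi=e^{-\sigma^2/2}>0$ along some sequence. Split $S_n(\alpha)$ into two halves, up to one negligible term. By Lemma~\ref{lem:adj} and $a_n\sim2a_{\lceil n/2\rceil}$,
\[
\chi_n\to e^{\pi/2}\big(e^{-\pi/4-\sigma^2/8}\big)^2=\sqrt\chi .
\]
Fix $c\in(0,1)$. Since $\sqrt c>c$, a subsequence argument shows that, for all large $n$, $\chi_{\lceil n/2\rceil}\ge c$ implies $\chi_n\ge c$. For large $j\in G$ we have $\chi_n\ge c$ on all of $\Delta_j$. The map $n\mapsto\lceil n/2\rceil$ sends $\Delta_{j+1}$ into $\Delta_j$. By induction, $\chi_n\ge c$ for all later $n$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

We use the burst model and write $S_n=S_n(\alpha)$. We may discard finitely many elements of $A$ whenever convenient.

\subsection{Choice of the parameters}
We choose $\lambda_j$ and $y_j$ so that, as $x\to\infty$ and as $j\to\infty$ in $A$,
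\begin{equation}\label{eq:abc}
\lambda(x)\to0,\qquad \frac1{w_j}\int x\,\mu_j(dx)\to\infty,\qquad \frac{y_j}{H(x_j)}\to\infty .
\end{equation}
Then $y_j\to\infty$, so discarding finitely many $j$ ensures $\lambda\le1/2$.

\emph{Infinite mean.} By \eqref{eq:w} and thinness, there are $M_j\uparrow\infty$ such that $\Lambda_J:=\sum_{j\in A,\,j\le J}M_jw_j=o(H(x_J))$. Take
\[
\lambda_j=M_jw_j/H(x_j),\qquad y_j=\min\{y:H(y)\ge H(x_j)/2\}.
\]
Then $\int x\,\mu_j(dx)\ge M_jw_j/2$. Also $y_j\to\infty$, and $y_j/H(x_j)\ge y_j/(2H(y_j))\to\infty$. Each $j$ that contributes to $\lambda(x)$ satisfies $H(x)\le H(x_j)\le2H(x)$. If $J$ is the largest such $j$, then $x_J\ge x$ and $\lambda(x)\le\Lambda_J/H(x)\le2\Lambda_J/H(x_J)$. So $\lambda(x)\to0$.

\emph{Finite mean.} Since $\sum_jw_j<\infty$, there are $M_j\to\infty$ with $\sum_jM_j^2w_j<\infty$. Take $\lambda_j=M_j^2w_j$. Let $y_j\to\infty$ so slowly that $\int_{[y_j,x_j]}x\,F(dx)\ge1/M_j$. Then $\lambda(x)\le\sum_{j:x_j\ge x}\lambda_j\to0$, and the other two limits in \eqref{eq:abc} are immediate.

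\emph{The case of part {\rm(ii)}.} Here $a_n=n$, $w_j=1$ and $H(x)=\log x$. For $2^m\le j\le2^m+s_m$, take
\[
y_j=2^{j-m},\qquad\lambda_j=M_m/m,\qquad M_m=\min\big\{\log m,\ \sqrt{m/(s_m+1)}\big\}.
\]
For large $m$, the intervals $[y_j,x_j]$ that belong to different $m$ are disjoint. On those that belong to $m$, we have $\lambda\le(s_m+1)M_m/m\to0$. Also $\int x\,\mu_j(dx)=M_m\log2$, so \eqref{eq:abc} holds. Finally $p_j\le2^{m-j}$, so $l_j\le2^m\le j$.

\subsection{Verification of the assumptions}
The type of the current cycle and the position within it form a stationary, irreducible, aperiodic Markov chain on a countable set. Such a chain is $\beta$-mixing. The rate is geometric if the return time to one state has an exponential moment; see \cite[Theorem 15.0.1]{MT} and \cite[Section 3]{Br}. Each $Z_t$ is a function of the state at time $t$ and of a fresh independent uniform variable. So $(Z_t)$ is strongly mixing with at least the same rate. In part (ii), $\pi_j\le2^{1-j}$ and $l_j\le j$ for $j\in A$. The cycle length, and hence the return time to type $0$, then has an exponential moment.

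Time $0$ has type $0$ with probability $p_0\ge1/2$. Given this event, $Z_0$ is independent of the other observations. Therefore
\[
\P\Big(\max_{1\le|t|\le k}Z_t>x'\ \Big|\ Z_0>x\Big)\le\sup_{y>x}\lambda(y)+4k\,F(x',\infty).
\]
This proves regular variation with $\bfTh_t=0$ for $t\ne0$. It also proves {\bf AC} for every $k_n=o(n)$.

Let $\ell_n=\lfloor\sqrt n\rfloor$. Choose integers $m_n\to\infty$ with $m_n\le n^{1/4}$ and $m_n(\alpha_{\ell_n}+\omega(a_n))\to0$, and put $k_n=\lfloor n/m_n\rfloor$. Then {\bf SM} holds, and $\lfloor n/k_n\rfloor=m_n$ for large $n$. Split $S_n$ into $m_n$ blocks of length $k_n$ and fewer than $m_n$ remaining terms. Repeated use of Lemma~\ref{lem:adj}, together with $\E[1\wedge(Z_0/a_n)]\le\omega(a_n)$, bounds the difference in {\bf MX} by $C(1+|u|)m_n\omega(a_n)$. So {\bf MX} holds.

\subsection{Failure of tightness}
Suppose that $(S_n-d_n)/a_n$ is tight along a sequence $n\in\Delta_j$, with $j\to\infty$ in $A$. By \eqref{eq:abc}, $2^jp_j\ge w_j^{-1}\int x\,\mu_j(dx)\to\infty$, while $p_j\to0$. Thus $l_j\sim2^jp_j=o(n)$, and $n\pi_j$ stays bounded away from $0$ and $\infty$.

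Let $\Sigma$ be the sum of the values in a cycle of type $j$. Then $\E\Sigma/x_j\ge w_j^{-1}\int x\,\mu_j(dx)\to\infty$ and $\Var\Sigma\le x_j\E\Sigma$. Hence
\begin{equation}\label{eq:burst}
\Sigma/a_n\to\infty\ \text{ in probability},\qquad\text{and}\qquad\Sigma\ge l_jy_j .
\end{equation}
An ordinary stretch of the same length has a much smaller sum. Indeed, truncation at $x_j$ and Markov's inequality give
\begin{equation}\label{eq:ord}
\P(S_n-S_{n-l_j}>l_jy_j/2)\le l_jF(x_j,\infty)+2H(x_j)/y_j\to0 .
\end{equation}

Let $E_0$ be the event that a cycle starts at time $1$ and none of the first $n$ cycles has type $j$. Let $E_1$ be the event that a cycle starts at time $1$, exactly one of the first $n+1$ cycles has type $j$, and its rank is at most $n/8$. The probabilities
\[
\P(E_0)=(1-\pi_j)^n/\bar l,\qquad\P(E_1)=\lfloor n/8\rfloor\,\pi_j(1-\pi_j)^n/\bar l
\]
are bounded away from zero.

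Concatenate $n$ independent cycles, each conditioned not to have type $j$, and let $\tilde S_k$ be the sum of the first $k$ values. These cycles have the law of the first $n$ cycles of the model given $E_0$. Since $\P(E_0)$ is bounded below, three properties carry over to them.
\begin{enumerate}[(a)]
\item The variables $(\tilde S_n-d_n)/a_n$ are tight.
\item With probability tending to one, $\tilde S_n-\tilde S_{n-l_j}\le l_jy_j/2$, by \eqref{eq:ord}.
\item With probability tending to one, the first $\lfloor n/8\rfloor$ cycles have total length at most $n/2$, by the law of large numbers and $\bar l\le2$.
\end{enumerate}
Now insert an independent cycle of type $j$, with sum $\Sigma$, at an independent uniform rank in $\{1,\dots,\lfloor n/8\rfloor\}$. The result has the law of the first $n+1$ cycles given $E_1$. By (b), (c) and \eqref{eq:burst}, with probability tending to one the sum of its first $n$ values is
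\[
\tilde S_{n-l_j}+\Sigma\ \ge\ \tilde S_n+\Sigma/2 .
\]
By (a) and \eqref{eq:burst}, $(S_n-d_n)/a_n\to\infty$ in probability given $E_1$. Since $\P(E_1)$ is bounded below, this contradicts tightness.

\subsection{The logarithmic moment}
Consider part (ii) with $s_m=0$ and $0<\kappa<1$. Condition on the type, position and values of the cycle that contains a given time $t$. On each side of it lie fresh i.i.d.\ cycles. Their law is the stationary law conditioned on an event of probability $1/\bar l\ge1/2$. So their expected number of exceedances of $a_n=n$ during $[1,n]$ is at most $4$.

Write $N_n\log^\kappa(e+N_n)=\sum_{t=1}^n\1(Z_t>n)\log^\kappa(e+N_n)$ and apply Jensen's inequality conditionally. This gives
\[
\E[N_n\log^\kappa(e+N_n)]\le n\sum_{j\in A\cup\{0\}}\mu_j(n,\infty)\log^\kappa(e+4+l_j).
\]
The measures $\mu_j$, $j\in A$, have disjoint supports and densities $\lambda_j$ with respect to $F$, and $nF(n,\infty)=1$. The right side is therefore at most
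\[
C+\sup_{j\in A}\lambda_j\log^\kappa(e+4+l_j)\le C+C\sup_m m^{\kappa-1}\log m<\infty .
\]
This completes the proof. \qed

\end{document}
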